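\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\Large\bf Which state dependent random walks with bounded jumps have a product test for positive recurrence?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}

We study reflecting random walks with bounded jumps whose step law at each site is taken from a compact family $K$ of laws charging both $+1$ and $-1$. Suppose that $K$ contains a law with negative drift and a law with nonnegative drift. We prove that positive recurrence can be decided by a series of products of local factors, as for birth and death chains, if and only if all laws in $K$ have the same characteristic roots off the positive axis. For $\ell^p$ perturbations ($p<\infty$, not necessarily monotone) of a zero-drift law in a fixed direction of negative drift, such a test exists exactly when $p\le p^*$, where $p^*$ is explicit and equals $2$, $3$ or $\infty$. When $K$ is convex and contains drifts of both signs, the same condition on the roots is necessary and sufficient for a recurrence criterion of Solomon's type in i.i.d.\ environments.

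\medskip
\textbf{Keywords:}\quad random walk, bounded jumps, positive recurrence, stationary measure, random environment.\\
\textbf{Mathematics Subject Classification}: Primary 60J10; Secondary 60K37
\end{minipage}
\end{center}

\section{Introduction and Main Results}

\subsection{The background and motivation}

Fix $R\ge1$. A \emph{step law} is a probability vector $P=(P(k))_{|k|\le R}$ with $P(1)>0$ and $P(-1)>0$. An \emph{environment} is a sequence $\omega=(\omega_i)$ of step laws. The reflecting random walk (RW) in $\omega$ is the Markov chain on $\Z^+=\{0,1,2,\dots\}$ that moves from $i$ to $\max(i+k,0)$, where $k$ has law $\omega_i$. We call $\omega$ positive recurrent, null recurrent or transient when this chain is, and $\mu$ denotes a stationary measure of the chain. If no step below $-1$ is allowed, we get the $(1,R)$-RW. The drift $d(P)=\sum_kkP(k)$ divides the step laws into three areas,
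\[
D=\{P:d(P)<0\},\qquad L=\{P:d(P)=0\},\qquad D^*=\{P:d(P)>0\}.
\]

Let the $\omega_i$ range over a compact set. For $R=1$ the walk is positive recurrent if and only if $\sum_n\prod_{i=1}^n\omega_i(1)/\omega_i(-1)<\infty$ (see \cite{KM}), so each site contributes one factor. For the $(1,R)$-RW, Hong and Zhou \cite{HZ} expressed $\mu$ by a product of matrices. They then took $R=2$ and let $\omega_i$ approach a point of $L$ along a segment in $D$. When the distances are in $\ell^p$ with $p\le2$, the discrete Hartman--Wintner theorem \cite{BL} turns the matrix product into a scalar one, and the test takes its classical form again. They did not treat $p>2$.

Later scalar tests also rest on regularity of the environment. Wang and Sun \cite{WS} compare a product of $2\times2$ matrices with the product of their spectral radii when the entries have bounded variation. Wang \cite{W} needs only convergence to a nondegenerate limit, but his factors are tails of a continued fraction, and each of them involves infinitely many sites. For general jumps with asymptotically zero drift there are integral tests under regular bounds on the drift, see Denisov, Korshunov and Wachtel \cite{DKW}. The contrast between $R=1$ and $R>1$ reappears in random environment: Solomon's recurrence criterion \cite{S} is the vanishing of a one-site average, while Key's criterion \cite{Key} involves Lyapunov exponents.

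This paper asks when a scalar test \emph{exists}. Which subsets of the parameter space have one, whatever the order in which their points are used? Does the bound $p\le2$ come from the method, from the direction chosen in \cite{HZ}, or from the problem itself?

We allow each factor to depend on any fixed number of sites. For $m\ge1$ and a bounded function $\phi$ of $m$ step laws, put
\[
S_n\phi(\omega)=\sum_{i=1}^n\phi(\omega_i,\dots,\omega_{i+m-1}).
\]
A class of environments has a \emph{local test} if there are $m$ and $\phi$ such that, for every $\omega$ in the class,
\begin{equation}\label{test}
\omega\text{ is positive recurrent}\iff\sum_{n\ge1}e^{-S_n\phi(\omega)}<\infty .
\end{equation}
Two environments are \emph{locally indistinguishable} if $\sup_n|S_n\phi(\omega)-S_n\phi(\omega')|<\infty$ for every $m$ and every bounded $\phi$. If exactly one member of such a pair is positive recurrent, then no class containing the pair has a local test.

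The closest structural results known to us answer different questions. Protasov and Voynov \cite{PV} describe the semigroups of nonnegative matrices with constant spectral radius by means of invariant affine subspaces. Bolthausen and Goldsheid \cite{BG2} determine which recurrent walks with bounded jumps in i.i.d.\ environment fail to show Sinai's behaviour.

\subsection{Main results}

\subsubsection{\it Families with a local test}

For a step law $P$ define
\begin{equation}\label{Psi}
\Psi_P(z)=\frac{1-\sum_kP(k)z^k}{1-z}=\sum_k\psi_P(k)z^k,\qquad
\psi_P(k)=\begin{cases}\ \ \sum_{j>k}P(j),&k\ge0,\\-\sum_{j\le k}P(j),&k<0.\end{cases}
\end{equation}
On $(0,\infty)$ we have $\Psi_P'>0$, and $\Psi_P$ has exactly one zero $\rho(P)$ there. Since $\Psi_P(1)=d(P)$, this zero is $>1$ on $D$, equal to $1$ on $L$ and $<1$ on $D^*$. Let $Z(P)$ be the multiset of the other zeros of $\Psi_P$ in $\C\setminus\{0\}$. For a nearest neighbour law, $\rho(P)=P(-1)/P(1)$ and $Z(P)$ is empty.

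\begin{theorem}\label{t1}
Let $K$ be a compact set of step laws that meets both $D$ and $L\cup D^*$. The environments with values in $K$ have a local test if and only if $Z$ is constant on $K$. More precisely:

(a) If $Z$ is constant on $K$, then for every environment in $K$ the ratio of $\mu(n)$ to $\prod_{i=1}^n\rho(\omega_i)^{-1}$ is bounded away from $0$ and $\infty$. The walk is positive recurrent if and only if $\sum_n\prod_{i=1}^n\rho(\omega_i)^{-1}<\infty$, and transient if and only if $\sum_n\prod_{i=1}^n\rho(\omega_i)<\infty$.

(b) If $Z$ is not constant on $K$, there are locally indistinguishable environments $\omega,\omega'$ in $K$ such that $\omega'$ is positive recurrent and $\omega$ is not. The pair can be chosen with $\omega$ null recurrent if $K$ meets $L$, and with $\omega$ transient if $K$ meets $D^*$.
\end{theorem}

\noindent{\bf Remark}~ The set $K$ may consist of only two laws. The compact sets left out are trivial. If $K\subset D$ every walk is positive recurrent, by Foster's criterion, and if $K\cap D=\emptyset$ none is, by optional stopping.

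\subsubsection{\it Near critical walks: the exponents $2$, $3$ and $\infty$}

Let $P\in L$, $Q\in D$ and $P_t=(1-t)P+tQ$. For $1\le p<\infty$, let $\mathcal C_p$ be the class of environments
\[
\omega_i=P_{\ep_i},\qquad 0\le\ep_i\le1,\qquad\sum_i\ep_i^p<\infty .
\]
Put
\begin{equation}\label{h}
h(z)=\frac{\Psi_Q(z)}{\Psi_P(z)}-1,\qquad\kappa=\frac{-2d(Q)}{\sum_kk^2P(k)} .
\end{equation}
We shall see that $h(z)+h(1/z)$ is analytic near the unit circle. Let $\sum_k\gamma_kz^k$ be its Laurent series there. Call a pole \emph{secondary} if it lies in $\C\setminus\{0,1\}$, and set
\[
p^*=\begin{cases}
2,&\text{if $h(z)+h(1/z)$ has a secondary pole},\\
3,&\text{if $h(z)$ has a secondary pole but $h(z)+h(1/z)$ has none},\\
\infty,&\text{if $h(z)$ has no secondary pole}.
\end{cases}
\]

\begin{theorem}\label{t2}
(a) For every environment in $\mathcal C_3$ there is $C\in(0,\infty)$ such that
\begin{equation}\label{asym}
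\mu(n)\sim C\exp\Big\{-\kappa\sum_{i=1}^n\ep_i+\frac\kappa2\sum_{i,j=1}^n\gamma_{i-j}\ep_i\ep_j\Big\},\qquad n\to\infty .
\end{equation}

(b) For $1\le p<\infty$, the class $\mathcal C_p$ has a local test if and only if $p\le p^*$. If $p^*<\infty$, then $\bigcap_{p>p^*}\mathcal C_p$ contains two locally indistinguishable environments, one positive recurrent and the other null recurrent.
\end{theorem}

\noindent{\bf Remark}~ All three values occur, even at the same point of $L$. Let $P$ be uniform on $\{-2,-1,1,2\}$, so that $1-\sum_kP(k)z^k=\frac14(2-y)(3+y)$ with $y=z+1/z$. Let $Q-P$, on these four points, be a small positive multiple of
\[
(0,1,0,-1),\qquad(0,1,-1,0)\qquad\text{or}\qquad(1,3,-3,-1).
\]
In the first case $h(z)+h(1/z)$ is a multiple of $(1+y)/(3+y)$, so $p^*=2$. In the second it vanishes while $h$ has poles at $y=-3$, so $p^*=3$. In the third the factor $3+y$ cancels from $h$, so $p^*=\infty$. Proposition \ref{expansion} extends (\ref{asym}) to every $\mathcal C_p$.

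\medskip
For a $(1,R)$ step law write $q=P(-1)$ and $p_k=P(k)$. Let $M_P$ be the $R\times R$ companion matrix with first row $((p_k+\dots+p_R)/q)_{1\le k\le R}$, as in \cite{HZ}.

\begin{corollary}\label{cor}
(i) A compact set $K$ of $(1,R)$ step laws that meets $D$ and $L\cup D^*$ has a local test if and only if the matrices $M_P$, $P\in K$, have the same eigenvalues apart from the Perron root. For $R=2$ this means that $K$ lies in one of the planes $p_2=s(p_1+p_2)+s^2q$, $0\le s<1$.

(ii) If $P\in L$ is a $(1,R)$ step law, then $p^*\ne3$ for every $Q\in D$.

(iii) Let $p_1,p_2>0$ and $q=p_1+2p_2$. For the perturbation $q+\ep_i$, $p_1-\ep_i$, $p_2-\ep_i$ of \cite{HZ}, with the remaining mass at $0$, we have $\kappa=4/(q+p_2)$ and $p^*=2$.
\end{corollary}

\noindent{\bf Remark}~ Thus the range $p\le2$ in \cite{HZ} is optimal for any local test, once the order of the $\ep_i$ is arbitrary. That paper also assumes $\ep_i$ to be monotone, and our counterexamples are not. The constant is given there as $4/q$. The difference is the factor $1/(1-\lambda_2)=q/(q+p_2)$, where $\lambda_2$ is the second eigenvalue of $M_P$. This factor appears in the diagonalisation in \cite{HZ} and has to be kept in front of each $\ep_i$.

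\subsubsection{\it Random environments}

Let $\nu$ be a finitely supported probability measure on step laws, and let $(\omega_i)_{i\in\Z}$ be i.i.d.\ with law $\nu$. The walk on $\Z$, without reflection, is almost surely recurrent or almost surely transient, and we call $\nu$ recurrent or transient accordingly.

\begin{theorem}\label{t3}
Let $K$ be a convex set of step laws that meets $D$ and $D^*$. For finitely supported measures $\nu$ on $K$, the following are equivalent.

(i) $Z$ is constant on $K$.

(ii) There is $\phi:K\to\mathbb R$ such that $\nu$ is recurrent if and only if $\int\phi\,d\nu=0$.

(iii) The recurrent measures $\nu$ form a convex set.

\noindent When they hold, one can take $\phi=\log\rho$. When they fail, there are $P\in K\cap L$ and a recurrent two-point measure $\nu$ on $K$ such that $(1-\alpha)\delta_P+\alpha\nu$ is transient for all small $\alpha>0$.
\end{theorem}

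\noindent{\bf Remark}~ So a recurrent environment can be made transient by diluting it with sites of zero drift. For nearest neighbour walks this is impossible.

\medskip
Sections \ref{s2}, \ref{s3} and \ref{s4} prove the three theorems in turn, and the corollary is proved at the end of Section \ref{s3}. The common tool is a determinant formula for the effect of finitely many impurities (Proposition \ref{det}).

\section{Proof of Theorem \ref{t1}}\label{s2}

In every argument below the step laws satisfy $P(\pm1)\ge\delta$ for some fixed $\delta>0$. Environments on $\Z^+$ are extended to $\Z$, keeping this bound. The letters $C$ and $\vartheta\in(0,1)$ denote constants that may change from line to line. In the inequalities of Section \ref{s21} they depend only on $R$ and $\delta$.

\subsection{Review of the potential}\label{s21}

The results of this subsection are known in substance from the theory of walks on a strip and of walks with finite range, see \cite{BG1,BG2,Br,DG}. We prove the version we need.

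A measure $\mu$ carries no net flow across the edge $(n,n+1)$ when
\begin{equation}\label{flux}
\sum_i\mu(i)\psi_{\omega_i}(n-i)=0 .
\end{equation}
The equations at $n-1$ and $n$ together give $\mu(n)=\sum_i\mu(i)\omega_i(n-i)$, and hence $\mu(n)\ge\delta\mu(n\pm1)$.

\begin{lemma}\label{forget}
Let $N\ge1$ and let $\omega,\omega'$ agree on $[-N,N]$. Let $\mu,\mu'\ge0$ be positive on $[-N-1,N+1]$ and satisfy (\ref{flux}) for $-N-1\le n\le N$, in $\omega$ and $\omega'$ respectively. Then
\[
\Big|\log\frac{\mu(-1)}{\mu(0)}-\log\frac{\mu'(-1)}{\mu'(0)}\Big|\le C\vartheta^N .
\]
\end{lemma}

\begin{proof}
Both ratios lie in $[\delta,1/\delta]$, so we may assume $N=(r+1)R$ with $r\ge1$. Form a chain on $[-N,N]\cup\{\partial_-,\partial_+\}$ as follows. Jumps beyond $N$ lead to $\partial_+$. From $\partial_+$ the chain moves to $y\le N$ with probability $\pi(y)$ proportional to $\sum_{x>N}\mu(x)\omega_x(y-x)$. The left end is treated in the same way. By (\ref{flux}), $\mu$ is stationary for this chain once $\partial_\pm$ are given the mass that flows into them. So the restriction of $\mu$ to $I_0=[-R,R]$ is stationary for the chain watched on $I_0$.

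Fix $y_0\in I_0$. For $R<x\le N$, let $g(x)$ be the probability of reaching $I_0$ from $x$ before $\partial_+$, and $f(x)$ the probability of doing so with entrance point $y_0$. These functions are the same for $\omega$ and $\omega'$. The chain started at $x$ first enters $I_0$ at $y_0$ with probability
\begin{equation}\label{entrance}
f(x)+(1-g(x))\,\pi(f)/\pi(g).
\end{equation}

Let $I_j=(jR,(j+1)R]$ for $1\le j\le r$. For $x\in I_{j+1}$ and $y\in I_j$, let $H(x,y)$ be the probability of reaching $I_j$ before $\partial_+$ with entrance point $y$. Then $f=Hf$ and $g=Hg$ on $I_{j+1}$. Using nearest neighbour steps inside $I_{j+1}$, we get $H(x,\cdot)\ge\delta^RH(x',\cdot)$ and $g(x')\ge\delta^Rg(x)$ for $x,x'\in I_{j+1}$. Hence each row of the stochastic matrix $H(x,y)g(y)/g(x)$ dominates $\delta^{2R}$ times any other row. This matrix maps $f/g$ on $I_j$ to $f/g$ on $I_{j+1}$. Therefore the oscillation of $f/g$ on $I_r$ is at most $(1-\delta^{2R})^{r-1}$.

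As $\pi$ is supported in $I_r$, the value of (\ref{entrance}) changes by at most this amount when $(\omega,\mu)$ is replaced by $(\omega',\mu')$. The same holds on the left, so the transition matrices of the two watched chains differ by $O(\vartheta^N)$. By the Markov chain tree theorem, their stationary weights are proportional to fixed polynomials in the matrix entries, and each polynomial is at least $\delta^{2R}$. The lemma follows.
\end{proof}

\begin{proposition}\label{pot}
For every environment $\omega$ on $\Z$, the equations (\ref{flux}), $n\in\Z$, have a unique positive solution $e^{-U_n(\omega)}$ with $U_0=0$. Put $F_n=U_n-U_{n-1}$.

(i) $F_n(\omega)$ is the value of $F_0$ at the environment shifted by $n$. It is bounded and continuous in $\omega$, it equals $\log\rho(P)$ when $\omega\equiv P$, and
\begin{equation}\label{loc}
|F_n(\omega)-F_n(\omega')|\le C\vartheta^N\qquad\text{if }\omega_i=\omega_i'\text{ for }|i-n|<N .
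\end{equation}

(ii) The reflecting walk has a stationary measure, and for every such measure $\mu(n)e^{U_n}$ has a limit in $(0,\infty)$.

(iii) The reflecting walk is positive recurrent if and only if $\sum_{n\ge0}e^{-U_n}<\infty$, and transient if and only if $\sum_{n\ge0}e^{U_n}<\infty$.
\end{proposition}

\begin{proof}
Truncate the jumps at the ends of an interval $[a,b]\ni0$. The stationary measure of this finite chain, extended by zero, satisfies (\ref{flux}) for $a\le n<b$, and its ratios at neighbouring sites of $[a,b]$ lie in $[\delta,1/\delta]$. Normalise it at $0$ and take subsequential limits. Letting $a\to-\infty$ and $b\to\infty$ gives a positive solution on $\Z$. Keeping $a=0$ gives a stationary measure of the reflecting walk. Lemma \ref{forget} gives uniqueness and (\ref{loc}). Uniqueness gives the shift property and, with compactness, continuity. When $\omega\equiv P$ the solution is $\rho(P)^{-n}$. This proves (i).

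Any stationary measure on $\Z^+$, extended by zero, satisfies (\ref{flux}) for $n\ge0$. By Lemma \ref{forget}, $\log(\mu(n-1)/\mu(n))=F_n+O(\vartheta^n)$. This gives (ii) and the first half of (iii).

For the second half we use the usual sector estimate (compare \cite{GL}). Let $\mu(0)=1$ and let $\Pi$ be the transition operator. For finitely supported $f,g$ on $\Z^+$ put
\[
\nabla f(n)=f(n+1)-f(n),\qquad\mathcal D(f)=\sum_{n\ge0}\mu(n)(\nabla f(n))^2,\qquad\mathcal E(f,g)=\sum_{x\ge0}\mu(x)f(x)(g-\Pi g)(x).
\]
Stationarity gives $\mathcal E(g,g)\ge\frac\delta2\mathcal D(g)$. Since $(\Pi g-g)(x)=\sum_{n\ge0}\psi_{\omega_x}(n-x)\nabla g(n)$, equation (\ref{flux}) gives
\[
\mathcal E(f,g)=\sum_{n\ge0}\nabla g(n)\sum_{x\ge0}\mu(x)\psi_{\omega_x}(n-x)\big(f(n)-f(x)\big)\le C\,\mathcal D(f)^{1/2}\mathcal D(g)^{1/2}.
\]
Let $g(x)$ be the probability of hitting $0$ before $[N,\infty)$. Let $e_N$ be the probability, starting from $0$, of reaching $[N,\infty)$ before returning. Then $\mathcal E(f,g)=e_N$ for every $f$ with $f(0)=1$ that vanishes on $[N,\infty)$, including $f=g$. By the two inequalities, $e_N$ is within constant factors of the minimum of $\mathcal D(f)$ over such $f$, which is $(\sum_{n<N}1/\mu(n))^{-1}$. The walk is transient exactly when $\lim e_N>0$.
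\end{proof}

If $\omega$ and $\omega'$ differ at finitely many sites, define
\[
\Delta(\omega,\omega')=\sum_{n\in\Z}\big(F_n(\omega')-F_n(\omega)\big).
\]
The series converges absolutely, and $\Delta$ adds up over successive changes.

\begin{lemma}\label{cut}
(i) If $\omega$ and $\omega'$ agree on $[a,b]$, their values of $U_b-U_a$ differ by at most $C$. In particular, along $\ell$ consecutive copies of $P$ the potential changes by $\ell\log\rho(P)+O(1)$.

(ii) Let $\omega$ and $\omega'$ differ only in a finite interval $I$. If both are altered in the same way at sites at distance at least $g$ from $I$, then $\Delta(\omega,\omega')$ changes by at most $C\vartheta^{g/2}$.

(iii) Let $\omega$ and $\omega'$ agree on $(-\infty,0]$, and let $n\ge0$. If $\omega''$ equals $\omega'$ on $(-\infty,n]$ and $\omega$ on $(n,\infty)$, then $|U_n(\omega')-U_n(\omega)-\Delta(\omega,\omega'')|\le C$.
\end{lemma}

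\begin{proof}
Part (i) follows by summing (\ref{loc}). In (ii), the terms with $n$ within $g/2$ of $I$ change by $O(\vartheta^{g/2})$ in total, and the other terms add up to $O(\vartheta^{g/2})$ both before and after the alteration. In (iii), the terms of $\Delta(\omega,\omega'')$ with index outside $[1,n]$ add up to $O(1)$, and $U_n(\omega'')=U_n(\omega')+O(1)$ by (i).
\end{proof}

\subsection{Finitely many impurities}\label{s22}

Let $P,Q$ be any step laws with $\rho:=\rho(P)\ne\rho(Q)$. Put $P_t=(1-t)P+tQ$ and
\[
h(z)=\frac{\Psi_Q(\rho z)}{\Psi_P(\rho z)}-1 .
\]
Since $\sum_kP(k)\rho^k=1$ and $P(1)>0$, the only zero of $\Psi_P(\rho z)$ on the unit circle is the simple zero at $1$. So near that circle
\[
h(z)=\frac{\kappa}{1-z}+\sum_{k\in\Z}c_kz^k,\qquad\kappa\ne0,
\]
with real coefficients $c_k$ that decay exponentially as $|k|\to\infty$. If $P\in L$, then $\Psi_P'(1)=\frac12\sum_kk^2P(k)$, so $h$ and $\kappa$ are those of (\ref{h}).

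By partial fractions, for large $k$ both $c_k$ and $c_{-k}$ are exponential polynomials in $k$, that is, finite linear combinations of sequences $k^e\zeta^k$. Also
\begin{equation}\label{poles}
(c_k)\text{ has finite support}\iff h\text{ has no secondary pole}\iff Z(P)\subset Z(Q).
\end{equation}
The Laurent coefficients of $h$ just inside and just outside the unit circle are
\[
a_k=c_k+\kappa1_{\{k\ge0\}},\qquad b_k=c_k-\kappa1_{\{k<0\}}=a_k-\kappa .
\]
Put $A_k=a_ka_{-k}$ and $B_k=b_kb_{-k}$, so that
\begin{equation}\label{AB}
A_k=(\kappa+c_k)c_{-k},\qquad B_k=c_k(c_{-k}-\kappa),\qquad k\ge1 .
\end{equation}
The function $h(z)+h(1/z)=\kappa+\sum_k(c_k+c_{-k})z^k$ is analytic near the unit circle, and its coefficients $\gamma_k$ satisfy
\begin{equation}\label{gam}
A_k-B_k=\kappa\gamma_k,\qquad k\in\Z .
\end{equation}

Let $\ep$ be a finitely supported real sequence such that every $P_{\ep_i}$ is a step law. Write $\omega^\ep=(P_{\ep_i})_{i\in\Z}$ and
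\[
T(\ep)=\exp\Delta(\omega^0,\omega^\ep).
\]
Thus $\log T(\ep)$ is the total rise of the potential caused by the impurities. The next formula is an analogue of the Jost--Pais formula \cite{JP} of scattering theory.

\begin{proposition}\label{det}
Let $S$ be a finite set containing the support of $\ep$, and let $\mathbf A=(a_{i-j}\ep_j)_{i,j\in S}$ and $\mathbf B=(b_{i-j}\ep_j)_{i,j\in S}$. Then
\[
\det(I+\mathbf A)=T(\ep)\det(I+\mathbf B).
\]
If $S$ is a single point, both determinants are positive.
\end{proposition}

\begin{proof}
Let $x_n=\rho^ne^{-U_n(\omega^\ep)}$. By (\ref{loc}), $x_n$ has positive limits $x_\pm$ as $n\to\pm\infty$, and $T(\ep)=x_-/x_+$. Write $\tilde\psi(k)=\rho^k\psi(k)$, and let $\ep x$ be the pointwise product. Equation (\ref{flux}) reads
\[
\tilde\psi_P*x+(\tilde\psi_Q-\tilde\psi_P)*(\ep x)=0 .
\]
By the definition of $h$, we have $\tilde\psi_Q-\tilde\psi_P=\tilde\psi_P*a=\tilde\psi_P*b$. So the bounded sequences $x+a*(\ep x)$ and $x+b*(\ep x)$ solve the recurrence $\tilde\psi_P*y=0$ on $\Z$. Its only characteristic root of modulus one is $1$, so both sequences are constant. Let $n\to-\infty$ in the first and $n\to+\infty$ in the second. The constants are $x_-$ and $x_+$. Restricting $x$ and $\ep$ to $S$, as column vectors, we get
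\[
(I+\mathbf A)x=x_-\one,\qquad(I+\mathbf B)x=x_+\one .
\]
For a single point this proves positivity. In general $\mathbf A=\mathbf B+\kappa\one\ep^{\top}$, so $x_-=x_++\kappa\ep^{\top}x$. With $G=I+\mathbf B$,
\[
x_+\det(I+\mathbf A)=x_+\det G+\kappa\,\ep^{\top}\mathrm{adj}(G)\,(x_+\one)=(x_++\kappa\ep^{\top}x)\det G=x_-\det G.\qedhere
\]
\end{proof}

Write $T^{(1)}(t)$ for the value of $T$ with one impurity of strength $t$, and $T_k(s,t)$ for its value with impurities $s,t$ at distance $k\ge1$. Proposition \ref{det} gives $T^{(1)}(t)=(1+a_0t)/(1+b_0t)$ and
\begin{equation}\label{two}
(1+a_0s)(1+a_0t)-stA_k=T_k(s,t)\big[(1+b_0s)(1+b_0t)-stB_k\big].
\end{equation}
The next lemma is the main step: two impurities interact at arbitrarily large distances.

\begin{lemma}\label{rigid}
If $\rho(P)\ne\rho(Q)$ and $Z(P)\not\subset Z(Q)$, then $T_k(1,1)\ne T_{k+1}(1,1)$ for infinitely many $k$.
\end{lemma}

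\begin{proof}
Suppose that $T_k(1,1)=\tau$ for all large $k$. Letting $k\to\infty$ in (\ref{two}) gives $\tau=(1+a_0)^2/(1+b_0)^2$. The numbers $1+a_0$ and $1+b_0$ are positive and distinct, so $\tau\ne1$. Now (\ref{two}) says that $A_k=\tau B_k$ for large $k$. By (\ref{AB}) this is equivalent to
\[
\Big(1-\frac{\tau-1}{\kappa}\,c_k\Big)\Big(1-\frac{\tau-1}{\kappa\tau}\,c_{-k}\Big)=1 .
\]
Both factors are exponential polynomials in $k$ and tend to $1$.

We use the standard argument describing invertible linear recurrence sequences (see \cite{LT}). The bases $\zeta$ in the two factors generate a finitely generated subgroup $\Gamma$ of $\C^*$. Let $N$ be the order of its torsion subgroup. Then $\Gamma^N=\{\zeta^N:\zeta\in\Gamma\}$ is free abelian, of rank $d$ say. Along a progression $k=r+Nj$, both factors are exponential polynomials in $j$ with bases in $\Gamma^N$. Distinct sequences $j^e\zeta^j$ are linearly independent on every half line. Hence these exponential polynomials form a ring isomorphic to $\C[j][X_1^{\pm1},\dots,X_d^{\pm1}]$, whose units are the nonzero constants times monomials in the $X_i$.

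So along the progression each factor has the form $C\zeta^j$. Since it tends to $1$, it equals $1$. This holds for every $r$, so $c_k=c_{-k}=0$ for all large $k$, contrary to (\ref{poles}).
\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{s23}

(a) Write $\Psi_P(z)=(1-\rho(P)/z)W_P(z)$. The Laurent polynomial $W_P$ is positive on $(0,\infty)$, has no zero on the unit circle, and depends continuously on $P$. The set of step laws is connected and $W_P$ is constant for nearest neighbour laws. So $W_P$ has winding number $0$ on the unit circle for every $P$.

If $Z(P)=Z(Q)$, then $W_Q/W_P$ is a monomial with winding number $0$, hence a positive constant. So if $Z$ is constant on $K$, there is one Laurent polynomial $W(z)=\sum_kW_kz^k$ such that
\begin{equation}\label{factor}
\Psi_P(z)=w(P)\big(1-\rho(P)/z\big)W(z),\qquad w(P)=W_P(1),\quad P\in K .
\end{equation}
The left side of (\ref{flux}) becomes
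\[
\sum_iW_{n-i}\big[\mu(i)w(\omega_i)-\mu(i+1)w(\omega_{i+1})\rho(\omega_{i+1})\big].
\]
There is a positive $\mu$ for which every bracket vanishes. By uniqueness,
\begin{equation}\label{solv}
U_n=\sum_{i=1}^n\log\rho(\omega_i)+\log\frac{w(\omega_n)}{w(\omega_0)},\qquad n\ge0 .
\end{equation}
The last term is bounded because $K$ is compact. Proposition \ref{pot} now gives (a).

\medskip
(b) Neither $Z$ nor $\rho$ is constant on $K$. Take two laws with different $Z$. If they have the same $\rho$, take a third law with another $\rho$; its $Z$ differs from that of one of the two. In either case we find $P,Q\in K$ with $\rho(P)\ne\rho(Q)$ and $Z(P)\ne Z(Q)$. We name them so that $Z(P)\not\subset Z(Q)$.

\emph{The two environments.} By Lemma \ref{rigid}, the number $\eta_k=\frac12|\log T_k(1,1)-\log T_{k+1}(1,1)|$ is positive for infinitely many $k$. For such $k$ consider the two words
\begin{equation}\label{words}
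P^gQP^{k-1}QP^{g+1},\qquad P^gQP^kQP^g,
\end{equation}
where powers denote repetition. By Lemma \ref{cut}(ii), we can fix $g=g_k\ge k$ so large that replacing the word with the smaller $T$ by the other one has $\Delta\ge\eta_k$, whatever the rest of the environment in $K$.

Choose $k_j\to\infty$ among these $k$ so slowly that, for all large $j$, we have $\eta_{k_j}\ge j^{-1/2}$ and the words have length at most $\log j$. Let $u_j$ and $u_j'$ be the words (\ref{words}) for $k=k_j$, with $u_j$ the one with the smaller $T$. On the sites $1,2,\dots$ put
\[
\omega=u_1v_1u_2v_2\cdots,\qquad\omega'=u_1'v_1u_2'v_2\cdots,
\]
with words $v_j$ to be chosen, and put $P$ on the other sites. The sites of $u_jv_j$ form \emph{stage $j$}.

These environments are locally indistinguishable. Indeed, $u_j'$ is obtained from $u_j$ by exchanging two adjacent letters. Once $k_j>m$, the $m+1$ windows of length $m$ that meet these two sites show the same words in both environments, namely $P^m$ and the $m$ words with a single $Q$. All other windows are unchanged.

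By Lemma \ref{cut}(iii), at the last site of $u_j$ and at all sites of $v_j$,
\begin{equation}\label{gain}
U_n(\omega')-U_n(\omega)\ge\sum_{l\le j}\eta_{k_l}-C\ge2\sqrt j-C .
\end{equation}

To choose the $v_j$, define the \emph{height} of a word of length $n$ as $U_n$ in the environment that has this word on $[1,n]$ and $P$ elsewhere. By Lemma \ref{cut}(i), $U_n(\omega)$ is within $C$ of the height of $\omega_1\cdots\omega_n$. Moreover, appending $\ell$ copies of a law $P'$ changes the height by $\ell\log\rho(P')+O(1)$. Fix $P^-\in K\cap D$.

\emph{Case 1: there is $P^+\in K\cap D^*$.} Let $v_j$ be a run of $P^-$ or of $P^+$ that brings the height within a fixed constant of $-\sqrt j$. Then stage $j$ has $O(\log j)$ sites. On it, by (\ref{gain}),
\[
U_n(\omega)\le-\sqrt j+O(\log j),\qquad U_n(\omega')\ge\sqrt j-O(\log j).
\]
By Proposition \ref{pot}(iii), $\omega$ is transient and $\omega'$ is positive recurrent.

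\emph{Case 2: there is $P^\circ\in K\cap L$.} Begin $v_j$ with the shortest run of $P^-$, possibly empty, that makes the height nonnegative. Call this height $V_j$, and end $v_j$ with $\lceil e^{V_j}\rceil$ copies of $P^\circ$. On this final run $U_n(\omega)=V_j+O(1)$. So every stage contributes at least a fixed positive amount to both $\sum e^{-U_n(\omega)}$ and $\sum e^{U_n(\omega)}$, and $\omega$ is null recurrent.

By (\ref{gain}), the final run contributes $O(e^{-2\sqrt j})$ to $\sum e^{-U_n(\omega')}$. Each stage starts at height at least $-C$. Hence the rest of stage $j$ has $O(\log j)$ sites, and there $U_n(\omega')\ge2\sqrt j-O(\log j)$. So $\omega'$ is positive recurrent.

By assumption at least one of the two cases occurs. \qed

\section{Proof of Theorem \ref{t2}}\label{s3}

We keep the notation of Section \ref{s22}, now with $P\in L$ and $Q\in D$. Thus $\rho=1$ and $\kappa>0$.

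\subsection{$\ell^p$-perturbations for every finite $p$}

For $l\ge1$ put
\[
\Gamma_l(i_1,\dots,i_l)=a_{i_1-i_2}a_{i_2-i_3}\cdots a_{i_l-i_1}-b_{i_1-i_2}b_{i_2-i_3}\cdots b_{i_l-i_1}.
\]

\begin{proposition}\label{expansion}
Let $N\ge2$ be an integer and $\omega\in\mathcal C_N$. Then for some $C\in(0,\infty)$,
\begin{equation}\label{full}
\mu(n)\sim C\exp\Big\{\sum_{l=1}^{N-1}\frac{(-1)^l}{l}\sum_{1\le i_1,\dots,i_l\le n}\Gamma_l(i_1,\dots,i_l)\,\ep_{i_1}\cdots\ep_{i_l}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $r<1$ close to $1$ and $\Lambda<\infty$ such that $\sum_k|a_k|r^k\le\Lambda$ and $\sum_k|b_k|r^{-k}\le\Lambda$. Choose $n_0\ge1$ such that $\Lambda\ep_i\le\frac12$ for $i\ge n_0$. Let $\ep^{(n)}=\ep1_{[n_0,n]}$, and let $\omega^{(n)}$ be the corresponding environment.

We first show that
\[
U_n(\omega)-\log T(\ep^{(n)})=\sum_{i\in\Z}\big(1_{\{1\le i\le n\}}F_i(\omega)-F_i(\omega^{(n)})\big)
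\]
has a finite limit. By (\ref{loc}), the terms with $i\le n/2$ are $O(\vartheta^{|i|})$, and they converge for fixed $i$. The terms with $i>n/2$ are $O(\vartheta^{|n-i|})$. They tend to $0$ for fixed $n-i$, because $\ep_i\to0$ and $F_0$ is continuous and vanishes at the constant environment $P$. Dominated convergence gives the limit. By Proposition \ref{pot}(ii), $\mu(n)\sim C/T(\ep^{(n)})$.

Apply Proposition \ref{det} with $S=[n_0,n]$. The matrices $\mathbf A$ and $\mathbf B$ are similar to $(r^{i-j}a_{i-j}\ep_j)$ and $(r^{j-i}b_{i-j}\ep_j)$, whose absolute row sums are at most $\frac12$. Expanding $\log\det$ in traces gives
\[
-\log T(\ep^{(n)})=\sum_{l\ge1}\frac{(-1)^l}{l}\sum_{n_0\le i_1,\dots,i_l\le n}\Gamma_l(i_1,\dots,i_l)\,\ep_{i_1}\cdots\ep_{i_l}.
\]
The subscripts in each product in $\Gamma_l$ add up to zero. So the sum of $|\Gamma_l|$ over all indices but any one is at most $2\Lambda^l$. Since $\ep_{i_1}\cdots\ep_{i_l}\le\frac1l\sum_j\ep_{i_j}^l$, the terms with $l\ge N$ have absolute sum at most
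\[
\sum_{l\ge N}2\sum_{i\ge n_0}(\Lambda\ep_i)^l\le4\Lambda^N\sum_i\ep_i^N<\infty .
\]
Their total therefore converges as $n\to\infty$. For $l<N$, the terms of (\ref{full}) with some index below $n_0$ are also absolutely summable. Both groups of terms affect only the constant.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

We have $\Gamma_1=\kappa$, and $\Gamma_2(i,j)=\kappa\gamma_{i-j}$ by (\ref{gam}). So (a) is the case $N=3$ of Proposition \ref{expansion}.

\emph{Existence of a test for $p\le p^*$.} For $p\le2$, take $N=2$ and $\phi(P_t)=\kappa t$. If $p^*=3$, then $(\gamma_k)$ has finite support, and we take $N=3$. If $p^*=\infty$, take any integer $N\ge\max(p,2)$. In this case, by (\ref{poles}), there is $k_0$ such that $a_k=0$ for $k<-k_0$ and $b_k=0$ for $k>k_0$. Hence $\Gamma_l$ vanishes unless its indices lie in an interval of length $lk_0$.

In each case, all nonzero terms of (\ref{full}) involve sites within a bounded distance of each other. Grouping the terms by their smallest index, we can write the exponent as $-S_n\phi(\omega)+O(1)$ with $\phi$ bounded. This gives (\ref{test}).

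\emph{Nonexistence for $p>p^*$.} By (\ref{two}) and (\ref{gam}), uniformly in $k\ge1$ as $t\to0$,
\begin{equation}\label{pair}
\log T_k(t,t)=2\log T^{(1)}(t)-\kappa\gamma_kt^2+2(a_0A_k-b_0B_k)t^3+O(t^4).
\end{equation}
If $p^*=2$, then $\gamma_k$ tends to $0$ but is not eventually $0$. If $p^*=3$, then for large $k$ we have $\gamma_k=0$, $c_{-k}=-c_k$ and $A_k=B_k$, so that
\[
a_0A_k-b_0B_k=-\kappa(\kappa+c_k)c_k .
\]
By (\ref{poles}), this sequence also tends to $0$ without being eventually $0$. In both cases there are infinitely many $k$ for which
\[
\lim_{t\downarrow0}t^{-p^*}\big|\log T_k(t,t)-\log T_{k+1}(t,t)\big|>0 .
\]

Let $t_j=\min\{1,j^{-1/p^*}\log(j+1)\}$. Then $(t_j)\in\ell^p$ for every $p>p^*$, while $jt_j^{p^*}\to\infty$. Choose $k_j\to\infty$ among the above $k$, and let $\tau_j\le\tau_j'$ be the two numbers $\log T_{k_j}(t_j,t_j)$ and $\log T_{k_j+1}(t_j,t_j)$. If $k_j$ grows slowly enough, then $k_j\le j$ and $\tau_j'-\tau_j\ge3/j$ for all large $j$. By (\ref{pair}), $\tau_j\sim2\kappa t_j$. So $V_j:=\tau_1+\dots+\tau_j\ge\sqrt j$ for large $j$.

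Let $u_j$ and $u_j'$ be the words
\[
P_{t_j}P^{k_j-1}P_{t_j}P\qquad\text{and}\qquad P_{t_j}P^{k_j}P_{t_j},
\]
named so that $u_j$ corresponds to $\tau_j$. Let $v_j$ consist of $\lceil e^{V_j}\rceil$ copies of $P$, and form $\omega,\omega'$ as in Section \ref{s23}. Both lie in $\bigcap_{p>p^*}\mathcal C_p$. They are locally indistinguishable by the same argument as before, since $k_j$ and the length of $v_j$ tend to infinity.

By Lemma \ref{cut}(ii), adding the $j$-th pair of impurities to the earlier ones increases $\log T$ by $\tau_j$ in $\omega$ and by $\tau_j'$ in $\omega'$. The errors are exponentially small in the length of $v_{j-1}$, hence summable. Lemma \ref{cut}(iii), applied against the constant environment $P$, now gives
\[
U_n(\omega)=V_j+O(1),\qquad U_n(\omega')\ge V_j+3\log j-O(1)
\]
on $v_j$. By Lemma \ref{cut}(i) the same holds on $u_j$, which has only two letters other than $P$.

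The length of stage $j$ is within constant factors of $e^{V_j}$. So the stage contributes at least a fixed positive amount to $\sum e^{-U_n(\omega)}$ and to $\sum e^{U_n(\omega)}$, and it contributes $O(j^{-3})$ to $\sum e^{-U_n(\omega')}$. By Proposition \ref{pot}(iii), $\omega$ is null recurrent and $\omega'$ is positive recurrent. \qed

\subsection{Proof of Corollary \ref{cor}}

For a $(1,R)$ step law, (\ref{Psi}) gives $\Psi_P(z)=-(q/z)\det(I-zM_P)$. Thus $1/\rho(P)$ is the Perron root of $M_P$, and $Z(P)$ consists of the reciprocals of its other nonzero eigenvalues. For $R=2$ the other eigenvalue is $-s$, where $s\in[0,1)$ solves $qs^2+(p_1+p_2)s=p_2$. Now (i) follows from Theorem \ref{t1}.

If $P\in L$, the Perron root is $1$. The secondary poles of $h(z)$ then lie outside the unit circle and those of $h(1/z)$ lie inside. They cannot cancel, which proves (ii).

For (iii), take $Q$ on the given ray. Rescaling the parameter along the ray multiplies $h$ by a constant and does not change $p^*$. In the parametrisation of \cite{HZ}, we have $\Psi_P(z)=-(1-z)(q+p_2z)/z$, and the perturbation adds $-\ep_i(1+z)^2/z$ to it. Hence
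\[
h(z)=\frac{(1+z)^2}{(1-z)(q+p_2z)} .
\]
This gives $\kappa=4/(q+p_2)$. There is a secondary pole at $-q/p_2<-1$, so $p^*=2$ by (ii). \qed

\section{Proof of Theorem \ref{t3}}\label{s4}

\subsection{Dilute environments}

Let $\lambda(\nu)=\mathbb EF_0(\omega)$. We first recover the known criterion \cite{Key,BG1} in the form
\begin{equation}\label{key}
\nu\text{ is recurrent if }\lambda(\nu)=0,\text{ and transient otherwise.}
\end{equation}
Since the jumps are bounded, the walk on $\Z$ is recurrent exactly when the reflecting walks on both half lines are. By Proposition \ref{pot}(iii) and its mirror image, this means $\sum_{n>0}e^{U_n}=\sum_{n<0}e^{U_n}=\infty$. Almost surely $U_n/n\to\lambda(\nu)$ as $n\to\pm\infty$, so one series converges if $\lambda(\nu)\ne0$. Kesten's lemma \cite{Kes} states that the partial sums $s_n$ of a stationary sequence satisfy $\liminf s_n/n>0$ almost surely on $\{s_n\to\infty\}$. So if $\lambda(\nu)=0$, then almost surely $U_n$ does not tend to $-\infty$ in either direction, and both series diverge. This proves (\ref{key}).

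Let $P\in L$ and $Q\in D$, and suppose that $P_t$ is a step law for $|t|\le t_0$. We take $t_0>0$ small. For $|s|,|t|\le t_0$ put $f(t)=\log T^{(1)}(t)$, which vanishes only at $t=0$, and
\[
J(s,t)=\sum_{k\ge1}\big(\log T_k(s,t)-f(s)-f(t)\big).
\]
With $x(t)=t/(1+a_0t)$ and $y(t)=t/(1+b_0t)$, formula (\ref{two}) gives
\begin{equation}\label{J}
J(s,t)=\sum_{k\ge1}\Big(\log\big(1-x(s)x(t)A_k\big)-\log\big(1-y(s)y(t)B_k\big)\Big).
\end{equation}

\begin{lemma}\label{dilute}
Let $\nu$ be a finitely supported probability measure on $[-t_0,t_0]$, identified with its image under $t\mapsto P_t$. As $\alpha\downarrow0$,
\[
\lambda\big((1-\alpha)\delta_P+\alpha\nu\big)=\alpha\int f\,d\nu+\alpha^2\iint J\,d\nu\,d\nu+o(\alpha^2).
\]
\end{lemma}

\begin{proof}
Let $G_i(s)$ be the value of $F_0$ with a single impurity $s$ at site $i$. For $i<j$, let $G_{ij}(s,t)$ be its value with impurities $s$ at $i$ and $t$ at $j$, minus $G_i(s)+G_j(t)$. These functions vanish when one of their arguments is $0$. By (\ref{loc}), $|G_i|\le C\vartheta^{|i|}$ and $|G_{ij}|\le C\vartheta^{\max(|i|,|j|)}$. By the shift property, $\sum_iG_i=f$ and $\sum_{i<j}G_{ij}=J$. Hence, in the random environment $(P_{\ep_i})$, the bounded variable
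\[
G=\sum_iG_i(\ep_i)+\sum_{i<j}G_{ij}(\ep_i,\ep_j)
\]
has mean exactly $\alpha\int f\,d\nu+\alpha^2\iint J\,d\nu\,d\nu$. If $[-N,N]$ contains at most two impurities, then $|F_0-G|\le CN\vartheta^N$ by (\ref{loc}). The opposite event has probability $O(N^3\alpha^3)$. Take $N=\lceil(\log\alpha)^2\rceil$.
\end{proof}

\begin{lemma}\label{rank}
If $h$ has a secondary pole, the functions $J(\cdot,t)$ on $(0,t_0)$, for $-t_0<t<0$, span a space of infinite dimension.
\end{lemma}

\begin{proof}
By (\ref{J}), for $w>1/t_0$,
\begin{align*}
\frac{\partial}{\partial w}J(1/w,t)={}&\sum_{k\ge1}\Big(\frac1{w+a_0-x(t)A_k}-\frac1{w+a_0}\Big)\\
&-\sum_{k\ge1}\Big(\frac1{w+b_0-y(t)B_k}-\frac1{w+b_0}\Big).
\end{align*}
Since $A_k$ and $B_k$ decay exponentially, the right side is meromorphic in $\C\setminus\{-a_0,-b_0\}$. Suppose that the span has finite dimension. By the identity theorem, all these meromorphic functions are linear combinations of finitely many of them. Their poles then lie in one countable set.

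By (\ref{poles}) and (\ref{AB}), some $A_k$ or $B_k$ with $k\ge1$ is nonzero. Say $A_k\ne0$; the other case is symmetric. For small $t$, the poles of the first sum are near $-a_0$ and those of the second are near $-b_0\ne-a_0$. In our domain all residues of the first sum are positive, so nothing cancels. Thus $-a_0+x(t)A_k$ is a pole for every small $t<0$. These points form an uncountable set, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

If (i) holds, then (\ref{solv}) gives $\lambda(\nu)=\int\log\rho\,d\nu$, and (ii) follows from (\ref{key}). Clearly (ii) implies (iii). Since $\delta_P$ is recurrent for $P\in L$, it remains to prove the last assertion of the theorem when (i) fails.

\emph{Choice of a segment.} If two step laws have the same $Z$, then so does every step law on the line through them. Indeed, by (\ref{factor}) its $\Psi$ has the form $(c-c'/z)W(z)$, and the positive zero must come from the first factor.

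Every $P\in K\cap L$ lies on the line through two points $Q$ and $(P+Q)/2$ of $K\cap D$. So if $Z$ were constant on $K\setminus L$, it would be constant on $K$. Hence there are $Q\in K\cap D$ and $Q^*\in K\cap D^*$ with $Z(Q)\ne Z(Q^*)$. Let $P\in L$ be the point of zero drift between them. Then $P_t\in K$ for small $|t|$.

The number of elements of $Z$ is the diameter of the support minus $2$, and the support of $P$ contains that of $Q$. So $Z(P)\subset Z(Q)$ would force $Z(P)=Z(Q)$, and then $Z(Q^*)=Z(Q)$. By (\ref{poles}), $h$ therefore has a secondary pole.

\emph{Choice of $\nu$.} Let $-t_0<t<0<s<t_0$ and $\nu=\beta\delta_{P_s}+(1-\beta)\delta_{P_t}$. By (\ref{loc}), $\lambda(\nu)$ is continuous in $\beta$. It equals $\log\rho(P_t)<0$ at $\beta=0$ and $\log\rho(P_s)>0$ at $\beta=1$. Choose $\beta=\beta(s,t)\in(0,1)$ with $\lambda(\nu)=0$, so that $\nu$ is recurrent. The two coefficients in Lemma \ref{dilute} are
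\[
\beta f(s)+(1-\beta)f(t)\qquad\text{and}\qquad\beta^2J(s,s)+2\beta(1-\beta)J(s,t)+(1-\beta)^2J(t,t).
\]
If both vanished for all such $s$ and $t$, eliminating $\beta$ would give
\[
J(s,t)=f(t)\,\frac{J(s,s)}{2f(s)}+f(s)\,\frac{J(t,t)}{2f(t)} .
\]
The functions $J(\cdot,t)$ would then span a space of dimension at most two, contrary to Lemma \ref{rank}. So for some $s$ and $t$ one of the coefficients is nonzero. For this choice $\lambda((1-\alpha)\delta_P+\alpha\nu)\ne0$ for all small $\alpha>0$, and (\ref{key}) completes the proof. \qed

\end{document}
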